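\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Fixed-time Stabilization by Static Feedback\\ Can Have a Positive Delay Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study static feedback for controllable single-input linear plants of order $n\ge2$ under a small, unknown, time-varying input delay. Every finite-time stabilizer whose settling time is continuous at the origin is shown to oscillate under suitable, arbitrarily small delays. Finite-time convergence itself does not force such oscillations. For even $n$ and any $T>0$, we construct a continuous function of the current state that stabilizes the delay-free plant globally within time $T$. Under every sufficiently small time-varying delay, the same loop remains stable and all its solutions converge exponentially. For every $n\ge2$, this robustness is also obtained with a settling time exactly equal to $T$, by a feedback that depends (discontinuously) on the initial state. The delay margins have the optimal order as $T\to0$.
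\end{abstract}

\section{Introduction}
A controllable linear plant can be brought to rest in finite time by static feedback \cite{BB,Zimenko}, and the settling time can be bounded independently of the initial state \cite{Polyakov}. A gain that grows without bound at a deadline gives convergence exactly at that deadline \cite{Song}, but it is difficult to implement with sampled measurements \cite{Haimovich}. Polyakov and Krstic \cite{PK} obtained an exact deadline without a time-varying gain, by letting a static feedback depend on the initial state. Their settling time is constant away from the origin and hence discontinuous there. They treat the delay-free plant, and they compensate a known input delay by a predictor.

An implemented loop also contains a small delay that is not known. A stabilizing linear feedback tolerates it. For finite-time feedback the known results point the other way. Relay feedback oscillates under delay \cite{FFS}, and continuous sliding-mode controllers chatter under unmodelled actuator dynamics \cite{BF}. For homogeneous systems of negative degree, what is guaranteed under delay is convergence to a neighborhood of the origin \cite{Levant05,EPPR}. Explicit discretization can destroy convergence near the origin and, for fixed-time systems, far from it \cite{EPLP,Levant13}. Since a finite-time stabilizer must have unbounded gain near the origin, these effects may appear unavoidable. The remedies known to us use additional information: consistent discretization uses the sampling period \cite{PEP}, and the recent controller of \cite{ZFW} uses artificial delays to handle unknown constant delays in nilpotent plants. We know of no earlier static finite-time stabilizer that remains asymptotically stabilizing under all small time-varying delays.

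This paper constructs such stabilizers for single-input plants of order $n\ge2$. It also shows that their settling time has to be discontinuous at the origin, as it is in \cite{PK}.
\begin{itemize}
\item The delay margin of any static feedback is at most proportional to its shortest settling time from a nonzero rest state, when that time is small (Theorem \ref{th:neg}). Thus every design certified by an inequality $\dot V\le-cV^\alpha$, $0<\alpha<1$, has zero margin. So does the feedback of \cite{PK} with its stored initial state fixed.
\item The delay-free problem of \cite{PK}, stabilization with a prescribed constant settling time, has a solution with a positive delay margin that is uniform in the initial state (Theorem \ref{th:const}). Its dependence on the initial state is discontinuous, and Corollary \ref{cor} explains why.
\item If $n$ is even, a continuous feedback of the current state alone gives global fixed-time stability together with a positive delay margin (Theorem \ref{th:main}, the main result).
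\end{itemize}
Under a nonzero delay we prove exponential convergence, not finite-time convergence. The purely static problem remains open for odd $n\ge3$.

Our feedbacks use high gain of one sign only, and only in a narrow cone. In that cone the feedback is a brake that acts harder than is needed to stop in time. The required braking therefore decreases, and an outdated command can only brake too hard. This moves the state away from the region of high gain. Braking according to the time to contact goes back to Lee \cite{Lee}. The role of even order is reminiscent of controllability with inputs of one sign \cite{SY}, and our modification of a flow in a thin tube is in the spirit of Wilson's plugs \cite{Wilson}.

Section \ref{sec:prob} states the problem. Section \ref{sec:pre} develops the robustness tools, and Section \ref{sec:main} proves the three theorems. A closed-form example and conclusions follow.

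\textit{Notation}.
$|x|=\max_i|x_i|$; $\|\varphi\|$ is the supremum norm of a function; $e_1,\dots,e_n$ is the standard basis; $r_+=\max\{r,0\}$. A function $f$ is \emph{homogeneous} if $f(rx)=rf(x)$ for all $r>0$. The letters $C,c$ denote positive constants that may change between occurrences. Differential inequalities hold almost everywhere.

\section{Problem statement}\label{sec:prob}
Consider the loop
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+Bk\big(x(t-\tau(t))\big),\quad t>0,\qquad x=\varphi\ \text{ on }[-h,0].
\end{equation}
Here $x(t)\in\R^n$ with $n\ge2$, $B\in\R^{n\times1}$, and $\{A,B\}$ is controllable. The initial function $\varphi$ is continuous. The delay $\tau$ is an unknown measurable function with values in $[0,h]$. This covers constant delays and zero-order hold with arbitrary sampling intervals of length at most $h$.

Given $T>0$, we seek one feedback $k$ that brings the state to zero within time $T$ when $\tau=0$, and that remains globally asymptotically stabilizing for all delays bounded by some $h>0$. Following \cite{PK}, we also consider feedbacks $k(x,x_0)$ with a stored initial state $x_0$. For these we require arrival exactly at time $T$.

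\section{Preliminaries}\label{sec:pre}
\subsection{Stability notions}
The delay-free loop is \emph{finite-time stable} if it is Lyapunov stable and every solution reaches zero in finite time, called its settling time. It is \emph{fixed-time stable with bound $T$} if all settling times are at most $T$. A feedback $k(x,x_0)$ has the \emph{constant settling time $T$} if the delay-free solution starting at $x_0\neq0$ is nonzero on $[0,T)$ and zero afterwards.

\begin{definition}
A feedback \emph{tolerates delays up to $h$} if there are $\alpha\in\mathcal K_\infty$ and $c>0$ such that every solution of \eqref{eq:sys}, for every $\tau$ and $\varphi$, satisfies $|x(t)|\le e^{-ct}\alpha(\|\varphi\|)$ for all $t\ge0$.
\end{definition}

\subsection{Normal form and time scaling}
In companion coordinates the plant is
\begin{equation}\label{eq:nf}
\dot x_i=x_{i+1}\quad(i<n),\qquad \dot x_n=\ell(x)+u,\qquad \ell(x)=\textstyle\sum_i\ell_ix_i .
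\end{equation}
Its \emph{rest states}, defined by $Ax\in\operatorname{span}B$, are the multiples of $e_1$. The substitution $\tilde x_i(t)=\vartheta^{i-1}x_i(\vartheta t)$, $\tilde u(t)=\vartheta^nu(\vartheta t)$ divides all times and delays by $\vartheta$, and it replaces $\ell_i$ by $\vartheta^{n+1-i}\ell_i$. Let $h_A$ be the largest $\vartheta\le1$ with $\sum_i\vartheta^{n+1-i}|\ell_i|\le1$. In any time unit $\vartheta\le h_A$ we have
\begin{equation}\label{eq:ell}
|\ell(x)|\le|x|.
\end{equation}
We assume \eqref{eq:ell} in all lemmas. We write $\kappa=k+\ell$, so that the delay-free loop is the integrator chain $\dot x_i=x_{i+1}$, $\dot x_n=\kappa(x)$.

\subsection{Feedbacks with one-sided high gain}
Put
\[
z=(x_1,\dots,x_{n-1}),\qquad s=(-x_n)_+,\qquad \rho=x_n/|z|\in[-\infty,\infty]\quad(x\neq0).
\]
Along any trajectory $|\dot z|\le|x|$. For $\Lambda\ge20$, let $P=\{s>\Lambda|z|\}$. This is an open cone around the ray $\cR=\{z=0,\ x_n\le0\}$, and $|x|=s$ in $P$.

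A \emph{cap} is a function $\gamma$ on $[0,\infty)$, locally Lipschitz on $(0,\infty)$, such that $\gamma(0)=0$, $\gamma(s)\ge2\Lambda s$, and $\gamma(s)/\sqrt s$ is nondecreasing. For $s>0$ define
\[
a(x)=\min\{s^2/|z|,\ \gamma(s)\}.
\]
In $P$ this function is locally Lipschitz and $a\ge\Lambda s$. We consider continuous feedbacks satisfying
\begin{equation}\label{eq:growth}
|k|\le M|x|\ \text{ outside }P,\qquad -M|x|\le k\le Ma\ \text{ in }P,\qquad M\ge1.
\end{equation}
The ratio $k/|x|$ may be unbounded. Nevertheless, along delayed solutions a sufficiently strong brake has a linear gain with fading memory.

\begin{lemma}\label{lem:gain}
There are $h_1,C_1>0$, depending only on $\Lambda$ and $M$, with the following property. Let $h\le h_1$, let \eqref{eq:growth} hold, and let a solution of \eqref{eq:sys} satisfy
\begin{equation}\label{eq:brake}
k(x(\theta))\ge\tfrac34a(x(\theta))\quad\text{whenever }0\le\theta\le t\text{ and }x(\theta)\in P.
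\end{equation}
Then $|k(x(t))|\le C_1N(t)$, where
\begin{equation}\label{eq:N}
N(t)=\max_{0\le\theta\le t}e^{\theta-t}|x(\theta)|+e^{-t}D,\qquad D=\gamma(C_1\|\varphi\|).
\end{equation}
\end{lemma}

\begin{proof}
Throughout, $h_1$ is small in terms of $\Lambda$ and $M$. Let $\nu(t)=\max_{[t-h,t]}(-k(x))_+$, so that $u(t)\ge-\nu(t)$. Call $t\ge0$ \emph{regular} if $\nu(t)\le30\Lambda M|x(t)|$.

\emph{Step 1: short regular intervals.} Let $\theta\ge0$, $0\ne x(\theta)\notin P$ and $\theta\le t\le\theta+h$. Suppose that all instants of $[\theta,t)$ are regular. We claim that
\begin{equation}\label{eq:slow}
\rho(x)\ge-2\Lambda\quad\text{and}\quad |x|\ge\frac{|x(\theta)|}{10\Lambda}\qquad\text{on }[\theta,t].
\end{equation}
Regularity gives $\dot x_n\ge-C|x|$. As long as $\rho\ge-2\Lambda$, the function $q=x_n+4\Lambda|z|$ satisfies $|x|\le q\le5\Lambda|x|$. Hence $\dot q\ge-Cq$ and $q\ge q(x(\theta))/2$. Moreover, $\dot\rho\ge-C$ when $-2\Lambda\le\rho\le-\Lambda$, so $\rho$ cannot cross this interval downwards in time $h$. This proves \eqref{eq:slow}.

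\emph{Step 2: irregular instants.} We claim that
\begin{equation}\label{eq:irr}
\nu(t)\le\zeta(t):=2Me^{-2t}\|\varphi\|\qquad\text{if $t$ is irregular.}
\end{equation}
Choose $\theta\in[t-h,t]$ with $0<\nu(t)=-k(x(\theta))\le M|x(\theta)|$. Suppose that $\theta\ge0$. Then $x(\theta)\notin P$ by \eqref{eq:brake}. Apply \eqref{eq:slow} up to the infimum of the irregular instants in $[\theta,t]$. An irregular instant $t'\in[\theta,t]$ close to this infimum satisfies
\[
\nu(t')>30\Lambda M|x(t')|\ge2M|x(\theta)|\ge2\nu(t).
\]
Repeat the argument with $t'$ in place of $t$. Since $\nu$ is bounded on $[0,t]$, after some number $j\ge0$ of steps we obtain $\theta<0$. Then $2^j\nu(t)\le M\|\varphi\|$. Each step moves back by at most $h$, so $j>t/h-1$. This gives \eqref{eq:irr} for $h\le1/3$.

\emph{Step 3: motion in the cone.} Outside $P$ the lemma follows from \eqref{eq:growth}. Let $(t_1,t_2)$ be a maximal open interval of positive times on which $x\in P$, and let $I=[t_1,\min\{t_1+h,t_2\}]$. In $P$ we have $\dot s\le s-u$.

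Suppose first that $|x(t_1)|\le\zeta(t_1)$, which includes the case $t_1=0$. On $I$ we have $\dot s\le Cs+\zeta$, so $s\le2\zeta(t_1)$. After $t_1+h$ the input is positive, so $\dot s\le s$. After $t_1+2h$ we therefore have $u\ge\frac34\Lambda e^{-h}s$, and $\dot s\le-2s$. Thus $s\le C\zeta$ on $(t_1,t_2)$. Since $\gamma(s)/\sqrt s$ is nondecreasing,
\[
a(x(t))\le\gamma(Ce^{-2t}\|\varphi\|)\le e^{-t}\gamma(C\|\varphi\|).
\]

Suppose now that $|x(t_1)|>\zeta(t_1)$. Then $t_1>0$ and $\rho(x(t_1))=-\Lambda$. All instants of $I$ are regular. Otherwise \eqref{eq:slow} and \eqref{eq:irr}, applied at the infimum of the irregular ones, would give $|x(t_1)|\le\zeta(t_1)/3$. By \eqref{eq:slow}, on $I$ we have $a=s^2/|z|$ and $\dot a\le Ca$. So $a$ grows by a factor of at most $1.01$ between any two instants of $I$.

After $I$, suppose that
\begin{equation}\label{eq:window}
\min_{[t-h,t]}a(x)\ge0.9\,a(x(t)).
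\end{equation}
Then $u\ge0.675a$ and $\dot s\le-0.625a$. On the two branches of $a$ this gives, respectively,
\[
\frac{\dot a}{a}\le\frac{2\dot s}{s}+\frac{s}{|z|}\le-\frac{s}{4|z|}\le-1,
\qquad
\frac{\dot a}{a}\le\frac{\dot s}{2s}\le-1.
\]
Thus $a$ decreases as long as \eqref{eq:window} holds. Then \eqref{eq:window} holds with $1/1.01$ in place of $0.9$, so by continuity it never fails. Hence $a(x(t))\le Ce^{t_1-t}|x(t_1)|$. In both cases \eqref{eq:growth} completes the proof.
\end{proof}

A \emph{stable envelope} is a pair of homogeneous functions $\underline\kappa\le\overline\kappa\le+\infty$ on $\R^n\setminus\{0\}$ with two properties. First, $\underline\kappa$ is finite and lower semicontinuous, and $\overline\kappa$ is upper semicontinuous. Second, there are $C_0\ge1$ and $c_0\in(0,1]$ such that $|y(t)|\le C_0e^{-c_0t}|y(0)|$ for every nonvanishing Lipschitz curve with
\begin{equation}\label{eq:env}
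\dot y_i=y_{i+1}\quad(i<n),\qquad \underline\kappa(y)\le\dot y_n\le\overline\kappa(y).
\end{equation}

\begin{lemma}\label{lem:rob}
Fix a stable envelope and $C_2>0$. There are $h_2,C,c>0$, depending only on these data, with the following property. Let $h\le h_2$ and $\underline\kappa\le\kappa\le\overline\kappa$. Suppose that a solution of \eqref{eq:sys} satisfies $|k(x(t))|\le C_2N(t_+)$ for all $t\ge-h$ in its domain, where $N$ is given by \eqref{eq:N} with any constant $D\ge0$. Then the solution does not blow up, and $|x(t)|\le Ce^{-ct}N(0)$.
\end{lemma}

\begin{proof}
Take $h_2\le1$. Since $e^tN(t)$ is nondecreasing, we have $|\dot x|\le CN$. Gronwall's inequality gives $N(t)\le2e^{C(t-t_0)}N(t_0)$ for $t\ge t_0\ge0$. Choose $H$ with $(1+C_0)e^{-c_0H}\le1/4$. It suffices to show that $N(t_0+H)\le N(t_0)/2$ for all $t_0$ when $h$ is small.

Suppose that this fails for a sequence of solutions with $h\to0$. The feedbacks, the forms $\ell$ and the instants $t_0$ may vary along the sequence. The curves $x(t_0+\cdot)/N(t_0)$ are uniformly bounded and uniformly Lipschitz on $[0,H]$. A subsequence converges uniformly to a curve $y$ with $|y(0)|\le1$.

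Write $\dot x_n(t)=\kappa(x(t-\tau))+\ell(x(t)-x(t-\tau))$. After normalization the last term tends to zero, uniformly on compact subsets of $(0,H]$. Homogeneity and semicontinuity, applied to difference quotients, give \eqref{eq:env} almost everywhere on $\{y\neq0\}$. The decay estimate prevents $y$ from leaving zero, so $|y(t)|\le C_0e^{-c_0t}$ on $[0,H]$. Therefore
\[
\limsup\frac{N(t_0+H)}{N(t_0)}\le e^{-H}+\max_{0\le t\le H}e^{t-H}|y(t)|\le\frac14,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:env}
Let $\kappa_0$ be homogeneous and locally Lipschitz outside $\cR$, with $\kappa_0\ge s^2/(2|z|)$ in $P$. Suppose that, along every delay-free solution of $\kappa_0$ starting at a nonzero point outside $P$, the ratio $\rho$ tends to $-\infty$ within a common time $T_*$. Then, for all large $L$, the pair
\[
\underline\kappa=\overline\kappa=\kappa_0\ \text{ if }\rho>-L,\qquad
\underline\kappa=s,\ \ \overline\kappa=+\infty\ \text{ if }\rho\le-L
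\]
is a stable envelope.
\end{lemma}

\begin{proof}
In $P$, a solution of \eqref{eq:env} satisfies $\frac d{dt}|y|\le-|y|$. From a point $y_0\notin P$ it follows $\kappa_0$ until $\rho=-L$, which takes time at most $T_*$. Since $\kappa_0$ has linear growth outside $P$, during this stage $|y|\le C|y_0|$ with $C$ independent of $L$. Along $\kappa_0$ in $P$,
\begin{equation}\label{eq:mono}
\frac{d}{dt}\log(s|\rho|)\le-\frac{2\kappa_0}{s}+\frac{s}{|z|}\le0 .
\end{equation}
So the stage ends with $|y|\le C\Lambda|y_0|/L\le|y_0|/2$. Every solution consists of such stages and of intervals in $P$. It therefore decays exponentially.
\end{proof}

\section{Fixed-time Stabilization with a Delay Margin}\label{sec:main}
\subsection{The settling time limits the margin}
In this subsection $k$ may be any locally bounded function. Delay-free solutions are understood in the sense of Krasovskii: $u(t)$ lies in the closed convex hull of the values of $k$ on every neighborhood of $x(t)$. This includes classical and Filippov solutions.

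\begin{theorem}\label{th:neg}
There is $c_n>0$, depending only on $n$, with the following property. Let $0<h\le h_A$. Suppose that a delay-free solution goes from a nonzero rest state to the origin in time at most $c_nh$, and let $R$ be its maximal norm on the way. Then, for some measurable delay bounded by $h$, the loop \eqref{eq:sys} has a nonconstant periodic solution of norm at most $CR$. The constant $C$ depends only on the plant and on $h$.
\end{theorem}

\begin{proof}
Use the time unit $h$. Then \eqref{eq:ell} holds, the delay bound is $1$, and the given motion lasts a time $\varepsilon\le c_n\le1/2$. Let $R$ now denote its maximal norm in these coordinates.

The motion ends at zero, so $|z|\le\varepsilon R$ and $R=\max|x_n|$. Since $x_n$ vanishes at both ends, each of the inequalities $\pm\dot x_n\ge R/\varepsilon$ holds on a set of positive measure. Hence there are points $x^\pm$ with
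\[
|x^\pm|\le2R,\qquad \pm k(x^\pm)\ge(\varepsilon^{-1}-2)R .
\]
Hermite interpolation of $x_1$ gives a trajectory of \eqref{eq:nf} through $x^+,x^-,x^+$ at times $0,\frac12,1$. It satisfies $|x|,|u|\le C_nR$, where $C_n$ depends only on $n$. If $c_n=1/(C_n+2)$, its control takes values in $[k(x^-),k(x^+)]$.

By the bang-bang principle \cite{HL}, a transfer achieved by a control with values in a compact interval is achieved in the same time by a control with values in the two endpoints. Apply this on each cell of a fine partition of $[0,1]$ containing $\frac12$. We obtain a trajectory through the same three points, of norm at most $2C_nR$, with $u\in\{k(x^-),k(x^+)\}$. Extend it periodically. It visits both $x^+$ and $x^-$ in every window of length $1$. Let $\tau(t)$ be the time since the last visit to the point whose control value is applied at $t$. With this delay the trajectory solves \eqref{eq:sys}.
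\end{proof}

\begin{corollary}\label{cor}
Let $h>0$ be arbitrary.
\begin{itemize}
\item[1)] Suppose that the delay-free loop is finite-time stable and that its settling time tends to zero with the initial state. Then every neighborhood of the origin contains a nonconstant periodic solution of \eqref{eq:sys}, for some delay bounded by $h$.
\item[2)] Let $k(x,x_0)$ be jointly continuous and locally Lipschitz in $x$ for $x,x_0\neq0$, and let it have a constant settling time $T$. Then, for some $x_0$ with $|x_0|=1$, the feedback $k(\cdot,x_0)$ does not tolerate delays up to $h$.
\end{itemize}
\end{corollary}

\begin{proof}
We may assume that $h$ is small. For 1), apply Theorem \ref{th:neg} to rest states tending to zero. For 2), the maps $x_0\mapsto x(t,x_0)/|x(t,x_0)|$, $0\le t<T$, form a homotopy of the unit sphere starting at the identity. Each of them is therefore onto. Hence some solution is at a nonzero rest state at time $T-c_nh$, and Theorem \ref{th:neg} applies.
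\end{proof}

Claim 1) applies to the single-input feedback of \cite{PK} with $x_0\neq0$ fixed, because a homogeneous norm of $x$ then decreases at a constant rate near the origin. The delays constructed above vary rapidly. No assertion about constant delays is made.

\subsection{Initial state dependent feedback}
\begin{theorem}\label{th:const}
For each $n\ge2$ there is $c_n'>0$ with the following property. For every controllable single-input plant of order $n$ and every $T>0$, there is a feedback $k(x,x_0)$, continuous in $x$, that has the constant settling time $T$. For $h=c_n'\min\{T,h_A\}$ and every stored $x_0$, all solutions of \eqref{eq:sys} satisfy
\begin{equation}\label{eq:exp}
|x(t)|\le Ce^{-ct}\Big(\|\varphi\|+\sqrt{|x_0|\,\|\varphi\|}\Big),
\end{equation}
with $C,c$ independent of $x_0$, $\varphi$ and $\tau$. In particular, the delayed loop with $x_0=\varphi(0)$ is globally exponentially stable.
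\end{theorem}

\begin{proof}
We assume \eqref{eq:ell} and treat all $T\ge T_0$. The number $T_0\ge1$ and the delay margin will depend only on $n$. The general case then follows in the time unit $\min\{T/T_0,h_A\}$.

\emph{An envelope.} Choose $K$ so that the chain with $\kappa=Kx$ has distinct eigenvalues of real part $-1$. Its matrix is $S-I$, where $S$ is skew-adjoint for some inner product $\langle\cdot,\cdot\rangle$. Let $V$ be the associated norm and put $\varepsilon=1/(2V(e_n))$. If $\dot x_n=Kx+w$, then $\dot V=-V+w\langle x,e_n\rangle/V$.

Take the cap $\gamma(s)=2\Lambda\max\{s,\sqrt s\}$. Choose $\Lambda\ge20$ so large that $\langle x,e_n\rangle<0$ and $Kx\le\frac45a$ whenever $\rho\le-\Lambda/2$. Define $\underline\kappa=Kx-\varepsilon V$. Define $\overline\kappa=Kx+\varepsilon V$ for $\rho>-\Lambda/2$, and $\overline\kappa=+\infty$ otherwise. This envelope is stable, because $\dot V\le-V/2$ along its solutions.

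\emph{The final approach.} Let $\psi:\R^n\setminus\{0\}\to[0,1]$ be locally Lipschitz, equal to $1$ on $P\cap\{|x|\le1\}$, and equal to $0$ where $\rho\ge-\Lambda/2$ or $|x|\ge2$. Put
\[
\kappa_*=Kx+\psi\,\big(\tfrac45a-Kx\big),\qquad\kappa_*(0)=0.
\]
This feedback is continuous and lies in the envelope.

Consider the trajectory of the chain that arrives at zero with $x_n=-\theta^4$, where $\theta$ is the remaining time. For small $\theta$ it has $|z|=\theta^5/5$, $a=5\theta^3$, $\psi=1$ and $\dot x_n=4\theta^3$. It is therefore a solution of $\kappa_*$. Continue it backwards under $\kappa_*$. Since $V$ then grows without bound, we reach a point $x^*$ such that $V(x)\ge V(x^*)$ implies $|x|\ge2$. Let $T_2$ be the settling time from $x^*$, and put $T_1=T-T_2$.

\emph{Steering to $x^*$.} Suppose first that $V(x_0)=e^{T_1}V(x^*)$. With $\dot x_n=Kx+w$, the variable $y=e^te^{-St}x/V(x_0)$ satisfies
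\[
\dot y=e^{-St}e_n\tilde w,\qquad\tilde w=e^tw/V(x_0).
\]
Steering $x_0$ to $x^*$ at time $T_1$ means steering $y$ between two points of the sphere $V=1$.

On an interval of length $1$, any increment $d$ of $y$ is produced by a smooth $\tilde w$ that vanishes near the ends and satisfies $|\tilde w|\le CV(d)$. This follows from controllability. The constant does not depend on the interval, because $e^{St}$ is an isometry. Join the two points by $j$ equal steps along a great circle, and then set $\tilde w=0$. For large $j$, depending only on $n$, we get $V(y)\ge1/2$ and $|\tilde w|\le\varepsilon/2$. Thus $|w|\le\varepsilon V(x)$. We set $T_0=j+T_2$.

Along this motion $\dot V\le-V/2$. So the identity $\hat w(V(x(t)))=w(t)$, with extension by zero, defines a Lipschitz function satisfying $|\hat w(V)|\le\varepsilon V$. Put
\[
\kappa(x,x_0)=\kappa_*(x)+\hat w(V(x)).
\]
This feedback lies in the envelope. Its solution from $x_0$ is unique, passes through $x^*$ at time $T_1$, and first vanishes at time $T$. Extend the definition by $\kappa(rx,rx_0)=r\kappa(x,x_0)$ for $r>0$, and by $\kappa(x,0)=Kx$.

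\emph{Delays.} For normalized $x_0$, the feedback $k=\kappa-\ell$ satisfies \eqref{eq:growth} with $M$ depending only on $n$. Also, $|k|\le C|x|$ for $|x|\ge1$, and $k\ge\frac34a$ on $P\cap\{|x|\le1\}$.

Let $|x(t)|<1$. If $|x|<1$ on all of $[0,t]$, apply Lemma \ref{lem:gain} directly. Otherwise apply it from the last instant $t'<t$ with $|x(t')|=1$. The history at $t'$ has norm at least $1$, and $\gamma$ is linear on $[1,\infty)$. So the corresponding constant $D$ is at most $CN(t')$. In all cases $|k(x(t))|\le C_2N(t_+)$, with $C_2$ depending only on $n$.

Lemma \ref{lem:rob} gives $|x(t)|\le Ce^{-ct}(\|\varphi\|+\sqrt{\|\varphi\|})$, and rescaling gives \eqref{eq:exp}. For $x_0=0$, use Lemma \ref{lem:rob} with $D=\|\varphi\|$.
\end{proof}

\subsection{Feedback of the current state for plants of even order}
Without a stored initial state, every trajectory has to find the braking cone by itself, within a bounded time. The next lemma arranges this with a homogeneous feedback that is singular on $\cR$. Its parameter $\phi$ will be used to keep trajectories away from the singularity.

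\begin{lemma}\label{lem:hom}
Let $n$ be even. There are $\Lambda\ge20$, $\beta,C>0$, an open cone $\cT$, and a locally Lipschitz function $\kappa_1(x,\phi)$ on $(\R^n\setminus\cR)\times[-1,\frac14]$, homogeneous in $x$, with the following properties. Here $\kappa_0=\kappa_1(\cdot,-1)$, and all solutions are delay-free.
\begin{itemize}
\item[a)] In $P$ we have $\frac45s^2/|z|\le\kappa_1\le9s^2/|z|$.
\item[b)] Every solution of $\kappa_0$ enters $\cT$ within a uniformly bounded time. On every time interval spent in $P\setminus\cT$, the increment of $\log|\rho|$ is at most $C-\beta\int|\rho|\,dt$.
\item[c)] For any continuous $\phi(t)$, a solution of $\kappa_1$ can leave $\cT$ only by converging to zero. If $\phi\equiv-1$, then $\rho\to-\infty$ and $x\to0$ within a uniformly bounded time. On every interval spent in $\cT\cap P$, the increment of $\log|\rho|$ is at least $\beta\int|\rho|\,dt-C$ if $\phi\equiv-1$, and at most $C-\beta\int|\rho|\,dt$ if $\phi\equiv\frac14$.
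\end{itemize}
\end{lemma}

\begin{proof}
By homogeneity we may work with the direction $x/|x|$. Steps 1--6 treat $n\ge4$.

\emph{Step 1: a feedback with one attracting direction.} Let
\[
\kappa_b=x_n+\frac{(|z|-2x_n)_+^2}{|z|},
\]
where the fraction is zero near the positive $x_n$-axis. Along its solutions,
\[
\dot\rho\ge\rho+(1-2\rho)_+^2-|\rho|\max\{1,|\rho|\}.
\]
Hence
\begin{equation}\label{eq:rho}
\dot\rho\ge1+\rho^2\ \text{ if }\rho\le0,\qquad \dot\rho\ge0\ \text{ if }0\le\rho\le1.
\end{equation}
So $x_n$ becomes positive, and afterwards $\dot x_n\ge x_n$. The ratios $y_i=x_i/x_n$ then satisfy $\frac d{dt}|y_i|\le|y_{i+1}|-|y_i|$ for $i<n$, which gives $\limsup|y_i|\le1$. Eventually $\kappa_b=x_n$ and $\dot y_i=y_{i+1}-y_i$. Thus every direction outside $\cR$ converges to $\mathbf 1=(1,\dots,1)$. All eigenvalues of the linearized direction dynamics at $\mathbf1$ equal $-1$.

\emph{Step 2: coordinates.} On the set $\{x_1>0,\ x_2<2x_1\}$, put $\lambda=x_2/x_1$ and $e^{-\mu}=2-\lambda$. Introduce the time $\xi$ by $d\xi=e^{-\mu}dt$, and denote $\partial=d/d\xi$ also by a prime. Write $x_{j+1}=x_1e^{-j\mu}\pi_j$, where $x_{n+1}:=\dot x_n$. Then $\pi_1=2e^\mu-1$ and $\pi_{j+1}=\pi_j'+(\pi_1-j\mu')\pi_j$. By induction,
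\begin{equation}\label{eq:pi}
\pi_j=(2e^\mu-1)^j+\mu^{(j-1)}+R_j,\qquad2\le j\le n.
\end{equation}
Here $R_j$ is a polynomial in $e^\mu,\mu',\dots,\mu^{(j-2)}$ that vanishes when the derivatives vanish.

Define
\[
\eta_j=(\partial+1)^j\mu',\quad Y=(\eta_0,\dots,\eta_{n-3}),\quad\sigma=\eta_{n-3},\quad m=(\partial+1)^{n-3}\mu .
\]
By \eqref{eq:pi}, $(m,Y)\in\R^{n-1}$ are coordinates for the direction, and $|m-\mu|\le n|Y|$. The dynamics become
\begin{equation}\label{eq:casc}
m'=\sigma,\qquad\sigma'=v,\qquad\eta_j'=\eta_{j+1}-\eta_j\quad(j<n-3).
\end{equation}
The new input $v$ is an increasing affine function of $\dot x_n/x_1$. Prescribing $v(m,Y)$ is the same as prescribing a homogeneous feedback.

Let $v=b(m,Y)$ correspond to $\kappa_b$. The direction $\mathbf1$ is the origin of these coordinates. Its linearization has the characteristic polynomial $(\partial+1)^{n-1}$, so
\[
b=-m-2\sigma+O(m^2+|Y|^2).
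\]
The arc $\Gamma=\{Y=0,\ m<0\}$ consists of the directions $(1,\lambda,\dots,\lambda^{n-1})$ with $\lambda<1$. Since $n$ is even, on $\Gamma$ we have $\rho=\lambda$ for $\lambda\le-1$ and $\rho=\lambda^{n-1}$ for $|\lambda|\le1$. Thus $\Gamma$ joins $\cR$ to $\mathbf1$, and $\rho$ increases along it.

At these points $\dot\rho=(\kappa_b-\lambda^n)/|z|$ and $b=e^{n\mu}(\kappa_b-\lambda^n)$. Both are positive: use \eqref{eq:rho} for $\lambda\le0$, and $\kappa_b\ge\lambda^{n-1}$ for $0<\lambda<1$. Also $b\to3$ on $\Gamma$ as $m\to-\infty$.

\emph{Step 3: a monotone function.} Let $U$ be a quadratic Lyapunov function of \eqref{eq:casc} with $v=-m-2\sigma$. Fix a small $U_1>0$ such that $U'<0$ on $\{0<U\le U_1\}$ for every $v$ between $b$ and $-m-2\sigma$. Fix $\rho_1\in(0,1)$ such that $U<U_1$ on $\Gamma\cap\{\rho\ge\rho_1\}$.

Interpolate between $b$ and $-m-2\sigma$ with a cutoff supported in $\{U<U_1,\ \rho>\rho_1\}$. Keeping the names $b$ and $\kappa_b$, we obtain, for some $r>0$,
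\begin{equation}\label{eq:lin}
b=-m-2\sigma\qquad\text{for }|m|,|Y|\le10r.
\end{equation}
All directions outside $\cR$ still converge to $\mathbf1$, and $b>0$ on $\Gamma$.

Put
\[
\Phi=\arsinh\min\{\rho,\rho_1\}-\min\{U,U_1\},
\]
where the last minimum is $U_1$ outside the chart. This function is bounded above and nondecreasing along solutions of $\kappa_b$. On $\Gamma$ it is nondecreasing in $m$. For small $d\in(0,r]$, on the tube $W=\{m\le-r,\ |Y|\le d\}$ we have
\begin{equation}\label{eq:W}
d\le b\le C,\qquad\Phi'\ge c\ \text{ along }\kappa_b,\qquad\Phi\text{ is Lipschitz in }(m,Y).
\end{equation}
Near compact parts of $\Gamma$ this follows from Step 2 and the choice of $\rho_1$. When $e^m$ is small, \eqref{eq:pi} gives $\pi_j=(-1)^j+O(e^m+|Y|)$ for $j<n$. There
\begin{equation}\label{eq:deep}
|z|=x_{n-1},\qquad\rho=e^{-\mu}\frac{\pi_{n-1}}{\pi_{n-2}},\qquad\frac{s^2}{|z|}=x_1e^{-n\mu}\frac{\pi_{n-1}^2}{\pi_{n-2}},
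\end{equation}
and \eqref{eq:W} follows from these formulas and \eqref{eq:rho}.

\emph{Step 4: the feedback, and claims a) and c).} We choose $\Lambda$ large, then $\delta>0$ small, and then $\omega>0$ small. Let $\chi(Y)\in[0,1]$ be Lipschitz, equal to $1$ for $|Y|\le\delta$ and to $0$ for $|Y|\ge2\delta$. In the thin tube $W_\delta=\{m\le3\delta,\ |Y|\le2\delta\}$, define $\kappa_1$ by
\begin{equation}\label{eq:v}
v=b-\chi\,\big(b-\max\{\sigma-\omega,\ \omega\phi-\sigma\}\big)_+ .
\end{equation}
Elsewhere put $\kappa_1=\kappa_b$. By \eqref{eq:lin}, the correction vanishes near $m=3\delta$, so $\kappa_1$ is locally Lipschitz. Throughout the chart,
\begin{equation}\label{eq:vb}
\min\{b,\ |\sigma|-\omega\}\le v\le b .
\end{equation}

In $P$ we have $\kappa_b=|z|+3s+4s^2/|z|$. In $W_\delta\cap P$ we have $e^m=O(1/\Lambda)$ and $-\omega\le v\le b$, so $\pi_n\ge1-O(1/\Lambda+\delta)$. Together with \eqref{eq:deep}, this proves a).

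Put $p=m+\sigma$ and
\[
\cT=\{|Y|<\delta,\ \ \sigma<\omega/2,\ \ p<\omega\}.
\]
On the face $\sigma=\omega/2$ we have $v\le-\omega/4$. On the face $\sigma=-\delta$ we have $v>0$, because either $b\ge d$ or $b=-p-\sigma\ge\delta-\omega$. On the face $p=\omega$ we have $p'\le-p<0$. The cascade \eqref{eq:casc} preserves the remaining bounds on $Y$. So a solution can leave $\cT$ only as $m\to-\infty$. In that case $\rho\to-\infty$, and $x\to0$ by a) and the computation \eqref{eq:mono}.

If $\phi=-1$, then $\sigma'\le|\sigma|-\omega$ in $\cT$. Hence $\sigma\le0$ after one unit of $\xi$, and afterwards $\sigma'\le-\sigma-\omega$. On every interval this gives $\Delta m\le-\omega\Delta\xi+3\omega$. In particular, the remaining real time $\int e^\mu d\xi$ is uniformly bounded.

If $\phi=\frac14$, then $\sigma'\ge\omega/4-\sigma$ in $\cT\cap P$, so $\Delta m\ge\omega\Delta\xi/4-2\delta$. By \eqref{eq:deep}, in $W\cap P$ we have $\log|\rho|=-m+O(1)$, and $d\xi$ is comparable to $|\rho|\,dt$. This proves c).

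In Steps 5 and 6 we set $\phi=-1$ and use the following observation. Suppose that $|Y(0)|\le y_0$ and that, on $[0,\xi]$, we have $v\ge|\sigma|-\omega$ whenever $\sigma\le2\omega$. Then $\sigma$ cannot cross the level $2\omega$ downwards. By comparison and \eqref{eq:casc},
\begin{equation}\label{eq:dich}
\sigma(\xi)\ge-\omega-y_0e^{-\xi},\qquad
\sigma(\xi)<2\omega\ \Longrightarrow\ |Y(\xi)|\le2\omega+Cy_0e^{-\xi/2},
\end{equation}
where $C$ depends only on $n$.

\emph{Step 5: a solution that meets $Z=\{|m|\le r,\ |Y|\le r\}$ enters $\cT$.} Suppose that it never enters $\cT$. In the region \eqref{eq:lin}, inequality \eqref{eq:vb} gives
\begin{equation}\label{eq:p}
m'=p-m,\qquad\min\{-p,\ 2\sigma_+-\omega\}\le p'\le-p .
\end{equation}
The estimates below keep $|p|\le3r$. This implies $|m|\le3r$ and $|Y|\le6r$, so \eqref{eq:p} remains valid. Put $\xi_1=\omega^{-1/2}$.

As long as $p\le-3\omega$, we have $b\ge3\omega-\sigma$, so \eqref{eq:dich} applies. Since the solution is outside $\cT$, it follows that $\sigma\ge\omega/2$ for $\xi\ge\xi_1$. By \eqref{eq:p}, $p$ decreases by at most $\sqrt\omega$ before $\xi_1$ and does not decrease afterwards. After $\xi_1$ the variable $m=p-\sigma<0$ increases at a rate of at least $\omega/2$. So this stage ends.

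Restart the time with $-3\omega\le p(0)\le2r$. By \eqref{eq:p}, $-2\sqrt\omega\le p\le2re^{-\xi}$ on $[0,\xi_1]$. For small $\omega$ this gives $|m|,|Y|\le5\sqrt\omega$ at $\xi_1$, and $p<\omega$ from then on.

After $\xi_1$, as long as $|Y|<\delta$, avoiding $\cT$ forces $\sigma\ge\omega/2$. Then $m$ increases, so $0<\sigma=p-m\le6\sqrt\omega$ and $|Y|\le6\sqrt\omega<\delta$. Hence $\sigma\ge\omega/2$ forever and $m\to\infty$. This contradicts $m<p<\omega$.

\emph{Step 6: claim b).} Consider a solution before it enters $\cT$. It follows $\kappa_b$ outside $W_\delta$, and $W_\delta\subset W\cup Z$. A \emph{pass} begins when the solution is in $W_\delta\cap W$, and it ends when the solution next reaches the boundary of $W$.

During a pass, \eqref{eq:dich} applies with $y_0=2\delta$. Since $\omega\le\delta/4$, we get $\sigma\ge\omega/2$ after a $\xi$-time depending only on $n$. Thus, measured from the beginning of the pass,
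\begin{equation}\label{eq:pass}
\Delta m\ge\omega\Delta\xi/2-C\delta .
\end{equation}
So every pass ends, unless $\cT$ is entered first. If it ends at $m=-r$, the solution is in $Z$.

Otherwise split the pass at its last instant in $W_\delta$. On the first part $\Delta\Phi\ge-C\delta$, by \eqref{eq:pass}, \eqref{eq:W} and the monotonicity of $\Phi$ on $\Gamma$. On the second part the solution follows $\kappa_b$ from $|Y|=2\delta$ to $|Y|=d$ at bounded speed, so $\Delta\Phi\ge c$. These constants do not depend on $\delta$ or $\omega$, and we take $C\delta\le c/2$.

Thus each such pass increases $\Phi$ by at least $c/2$, and there are finitely many of them. The same estimates keep the direction away from $\cR$. A solution that follows $\kappa_b$ forever converges to $\mathbf1$ and meets $Z$. By Step 5, every solution enters $\cT$. Since $\cT$ is open, the entrance time is bounded on the compact set of directions outside $P$.

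Now consider an interval spent in $P\setminus\cT$. There $\Phi=-\arsinh|\rho|-U_1$, and $\dot\Phi\ge|\rho|$ along $\kappa_b$. For $\lambda\le-1$ we have $1\le\frac{d}{dm}\Phi(m,0)\le3$. By \eqref{eq:pass}, the first part of a pass therefore gives $\Delta\Phi\ge\omega\Delta\xi/2-C\delta$. The second part of a completed pass gives $\Delta\Phi\ge c/2+\frac12\int|\rho|\,dt$, which absorbs the loss $C\delta$. At most one pass is incomplete. Summing gives the inequality in b).

Finally, let $[t_1,t_2]$ be such an interval and put $G(t)=\int_t^{t_2}|\rho|$. The inequality just proved gives $|\rho(t)|\ge ce^{\beta G(t)}$. Hence $\frac d{dt}e^{-\beta G}\ge c\beta$, and $t_2-t_1\le1/(c\beta)$. So the entrance time is also bounded for solutions starting in $P$.

\emph{Step 7: the case $n=2$.} Put $m=\mu$ and $\cT=\{x_1>0,\ x_2<x_1\}$. In $\cT$ prescribe $m'=\omega\phi$, that is,
\[
\kappa_1=\big(x_2^2+\omega\phi(2x_1-x_2)^2\big)/x_1 .
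\]
For $x_1<0$ and $x_2\le0$, put $\kappa_1=\kappa_b$. When $\phi=-1$, both laws turn the direction clockwise, since $x_1\kappa_0-x_2^2<0$. This condition is convex in $\kappa_0$, and $-x_1$ satisfies it in every direction. So $\kappa_1$ can be extended to the remaining directions by Lipschitz interpolation, with $\kappa_0$ turning clockwise everywhere. For small $\omega$, claims a) and c) follow directly. Claim b) follows from the clockwise rotation and \eqref{eq:rho}.
\end{proof}

\begin{theorem}\label{th:main}
For each even $n$ there is $c_n''>0$ with the following property. For every controllable single-input plant of order $n$ and every $T>0$, there is a continuous feedback $k:\R^n\to\R$, locally Lipschitz outside the origin, such that
\begin{itemize}
\item[1)] the delay-free loop is globally fixed-time stable with bound $T$;
\item[2)] $k$ tolerates delays up to $c_n''\min\{T,h_A\}$.
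\end{itemize}
\end{theorem}

\begin{proof}
By time scaling, it suffices to assume \eqref{eq:ell} and to obtain a settling-time bound and a margin that depend only on $n$.

\emph{The feedback.} Take the objects of Lemma \ref{lem:hom} and a large number $L$. Put
\[
\epsilon=\min\{\beta/9,\,1/2\},\quad g(s)=s^\epsilon+s^{-\epsilon},\quad\gamma(s)=L^2s\,g(s),\quad J=|\rho|/g(s).
\]
Then $\gamma$ is a cap and $J\le|\rho|/2$. Let $\Psi:[0,\infty)\to[-1,\frac14]$ be Lipschitz, equal to $-1$ on $[0,L]$ and to $\frac14$ on $[2L,\infty)$. Define $\kappa(0)=0$ and, for $x\ne0$,
\begin{equation}\label{eq:final}
\kappa(x)=
\begin{cases}
\kappa_0(x),&x\notin P,\\
\min\{\kappa_1(x,\Psi(J)),\ \gamma(s)\},&x\in P\setminus\cR,\\
\gamma(s),&x\in\cR .
\end{cases}
\end{equation}
By a), the minimum equals $\gamma(s)$ near every nonzero point of $\cR$, and it equals $\kappa_1$ whenever $J\le L^2/9$. Hence $\kappa$ is locally Lipschitz outside the origin. It is continuous at the origin because $|\kappa|\le C|x|+\gamma(|x|)$.

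\emph{Delays.} In $P$ we have $\frac45a\le\kappa\le9a$ and $|\ell|\le a/20$. So $k=\kappa-\ell$ satisfies \eqref{eq:growth} and \eqref{eq:brake}. Moreover, $\kappa=\kappa_0$ where $\rho>-L$. By b) and c), Lemma \ref{lem:env} applies, and $\kappa$ lies in its envelope. Lemmas \ref{lem:gain} and \ref{lem:rob} give
\[
|x(t)|\le Ce^{-ct}\big(\|\varphi\|^{1-\epsilon}+\|\varphi\|^{1+\epsilon}\big)
\]
for all $h\le\min\{h_1,h_2\}$. This proves 2). Taking $\tau=0$, it also proves Lyapunov stability of the delay-free loop.

\emph{The settling time.} Let $\tau=0$. In $P$, claim a) gives $|\frac d{dt}\log g(s)|\le9\epsilon|\rho|\le\beta|\rho|$. Consider an interval $[t_1,t_2]$ in $P$ on which the cap is inactive. Claims b) and c) provide a constant $C_*\ge1$, independent of $L$, such that
\begin{equation}\label{eq:J}
\begin{aligned}
J(t_2)&\le C_*J(t_1)&&\text{outside $\cT$ if }\phi\equiv-1,\text{ and in $\cT$ if }\phi\equiv\tfrac14,\\
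J(t_2)&\ge J(t_1)/C_*&&\text{in $\cT$ if }\phi\equiv-1 .
\end{aligned}
\end{equation}
We take $L>C_*\Lambda$, which also gives $2C_*L<L^2/9$.

Whenever $x\in P$ and $J\ge\Lambda$, including points of $\cR$, we have $\dot s\le-s\,g(s)$. An interval on which this holds has length at most
\[
T_g=\int_0^\infty\frac{ds}{s\,g(s)}=\frac{\pi}{2\epsilon}.
\]
So within time $T_g$ the solution reaches zero, or a point that is outside $P$ or has $J\le\Lambda$.

From such a point, \eqref{eq:J} keeps $J\le C_*\Lambda<L$ in $P$ until the solution enters $\cT$. It therefore follows $\kappa_0$, and by b) it enters $\cT$ within a bounded time. By c), within a further bounded time it reaches either zero or the level $J=L$.

In the latter case \eqref{eq:J} keeps $L/C_*\le J\le2C_*L$. The cap stays inactive, the solution stays in $\cT$, and $J\ge\Lambda$. So it reaches zero within a further time $T_g$. This proves 1).
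\end{proof}

\begin{remark}
By Theorem \ref{th:neg}, no static feedback with settling-time bound $T\le c_nh_A$ tolerates delays up to $T/c_n$. The same holds for $k(\cdot,x_0)$ when $x_0$ is a nonzero rest state. Thus the margins in Theorems \ref{th:const} and \ref{th:main} are optimal for small $T$, up to a factor depending only on $n$.
\end{remark}

\begin{remark}
For odd $n$ the arc $\Gamma$ ends on the ray opposite to $\cR$, and the proof of Lemma \ref{lem:hom} fails. For $n=1$ the conclusion of Theorem \ref{th:main} is false. Indeed, the solutions of a scalar finite-time stable loop starting at $\pm R$ settle in times that tend to zero with $R$. They supply the two points $x^\pm$ used in the proof of Theorem \ref{th:neg}.
\end{remark}

\section{Example}
Consider the harmonic oscillator $\dot x_1=x_2$, $\dot x_2=-x_1+u$, which is the example of \cite{PK}. Apply the one-sided brake
\[
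k(x)=\tfrac45\min\Big\{\frac{s^2}{|x_1|},\ L\max\{s,\sqrt s\}\Big\},\qquad s=(-x_2)_+,
\]
with $k=0$ when $s=0$. For $\Lambda=20$ and $L\ge40$, this feedback is continuous and satisfies \eqref{eq:growth} and \eqref{eq:brake}. Where $\rho>-L$, the loop coincides with the homogeneous law $\kappa_0=-x_1+\frac45s^2/|x_1|$. That law turns every direction clockwise at angular speed at least $1/5$. By Lemmas \ref{lem:gain}--\ref{lem:env}, for large $L$ the feedback tolerates all sufficiently small delays.

Without delay, the solution from a rest state $(r,0)$ with $0<r\le1$ is
\[
x_1(t)=r\cos^5\frac{t}{\sqrt5},\qquad u(t)=4r\cos^3\frac{t}{\sqrt5}\,\sin^2\frac{t}{\sqrt5},\qquad0\le t\le\frac{\sqrt5\,\pi}{2}.
\]
Its settling time $\sqrt5\,\pi/2$ does not shrink with $r$, in agreement with Theorem \ref{th:neg}. The gain $u/|x|$ tends to infinity at arrival, while $u$ never exceeds $4r$. A command held for an extra time $h$ therefore displaces the state by only $O(hr)$.

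\section{Conclusions}
For single-input linear plants, every static finite-time stabilizer whose settling time is continuous at the origin oscillates under some arbitrarily small time-varying delay. If this continuity is given up, fixed-time convergence of the delay-free loop is compatible with global asymptotic stability under all small delays. This was proved with a continuous feedback of the current state for even order, and with a stored initial state and a constant settling time for every order $n\ge2$. The margins come from compactness arguments and were not evaluated numerically. Purely static feedback for odd $n\ge3$, general multi-input plants, and mismatch around a positive nominal delay remain open.

\end{document}
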